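# Exact Screening for the Tree-Guided Graphical Lasso Can Be as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening rules find a block diagonal structure in a penalized precision matrix estimate before the estimate is computed. For the tree-guided graphical lasso on $p$ features, Yang et al. (KDD 2015) gave a quadratic-time sufficient condition and left open a necessary and sufficient one. We show how far their condition can be improved, for index trees whose leaves are single features with positive weights. First, we characterize the partitions that can be certified from between-block covariances alone, and we compute the finest one in $O(p^2)$ operations. Second, whenever these covariances leave the answer open, every deterministic algebraic computation tree that settles it exactly needs at least $\frac1{12}\sum_l k_l^{\omega}$ operations. Here $\omega$ is the exponent of matrix multiplication and $k_l$ is an explicit parameter of the $l$-th block. For every index tree with a penalized region of between $3$ and $p/2$ features, this gives a worst-case bound of $\Omega(p^\omega)$, so a quadratic-time exact rule in this model would imply $\omega=2$. Third, on a tree with two regions, distinguishing a solution with one block from a solution with at most $3n$ non-isolated features is as hard as triangle detection on $n$ vertices. It also needs $\Omega(n^2/s)$ bits of memory in $s$ passes over the covariance matrix.

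**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Graphical lasso, tree-structural regularization, screening, lower bounds, matrix multiplication

## 1. INTRODUCTION

Large networks are often estimated by fitting a sparse precision matrix, and the usual solvers invert a matrix at every iteration. If the estimate is known to have $L$ diagonal blocks of equal size, a classical inversion costs $O(p^3/L^2)$ instead of $O(p^3)$. The purpose of screening is to find such blocks cheaply.

For the $\ell_1$ penalty, thresholding the sample covariance gives exactly the blocks of the solution [12, 20]. Motivated by brain anatomy, Yang et al. [22] introduced the tree-guided graphical lasso (TGL), which penalizes connections between regions at every level of a hierarchy. They showed that one evaluation of the proximal operator gives a sufficient condition for block structure. They proposed finding a necessary and sufficient condition as future work.

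The optimality conditions do give an exact test once the problem has been solved on the proposed blocks. The question is whether that work can be avoided. We show that an exact test can require as much arithmetic as multiplying matrices of the sizes of all the blocks.

Our contributions are as follows:

- Given a partition and its between-block covariances, we determine whether the partition is valid for all, for none, or for only some choices of the remaining covariances (Theorem 1).
- We compute the finest partition of the first kind in $O(p^2)$ operations (Theorem 2). It can have blocks of size two when the rule of [22] returns a single block.
- Our main result is an unconditional arithmetic lower bound for exact deterministic tests in the third case (Theorem 3). It adds up over the blocks, and one between-block covariance can force a cost of $\Omega(p^\omega/L^{\omega-1})$.
- On a tree with two regions, we give time and memory lower bounds for finding even one valid split (Theorem 4). They hold for randomized algorithms and survive inverse-polynomial perturbations of the input. The time bound is a reduction from triangle detection, and the memory bound is unconditional.

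**Notation:** Matrices are bold. $E$ is the set of unordered pairs of distinct features, and the off-diagonal part of a symmetric matrix is treated as a vector in $\Re^E$. For $Y\subseteq E$, the vector $v_Y$ agrees with $v$ on $Y$ and is zero elsewhere. The norm $\|\cdot\|$ is Euclidean, $\mathbb B_Y$ is the unit ball of vectors supported on $Y$, and $t_+=\max(t,0)$.

**Organization:** Section 2 treats screening from between-block covariances. Section 3 proves the lower bounds. Section 4 reviews related work, and Section 5 concludes.

## 2. SCREENING FROM BETWEEN-BLOCK COVARIANCES

### 2.1 Formulation

An index tree is a sequence of successively finer partitions of the features into *regions*, ending with single features. At each depth, TGL penalizes the pairs between any two regions and the pairs inside any one region. We call these sets of pairs *groups*. The estimate is

$$\widehat{\mathbf\Theta}=\arg\min_{\mathbf\Theta\succ0}\;-\log\det\mathbf\Theta+\mathrm{tr}(\mathbf{S\Theta})+2\sum_g\lambda_g\|\mathbf\Theta_g\|. \tag{1}$$

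In the notation of [22], $\lambda_g=w^j_{ii'}$ between two regions and $\lambda_g=w^j_{ii}/\sqrt2$ inside a region. We discard empty groups and groups of weight zero, and we merge equal groups by adding their weights. Any two groups are nested or disjoint. We assume throughout that every singleton $\{e\}$ is a group, with weight $\lambda_e>0$.

The matrix $\mathbf S\succeq0$ has positive diagonal. For small $\epsilon>0$, the objective is at least the negative log likelihood for the positive definite matrix $(1-\epsilon)\mathbf S+\epsilon\,\mathrm{Diag}(\mathbf S)$. Hence a minimizer exists, and it is unique by strict convexity.

The children of a group are its maximal proper subgroups. For $v\in\Re^E$, define

$$r_{\{e\}}(v)=(|v_e|-\lambda_e)_+,\qquad r_g(v)=\Big(\Big(\sum_{h\text{ child of }g}r_h(v)^2\Big)^{1/2}-\lambda_g\Big)_+ . \tag{2}$$

This is the proximal recursion of [7, 11, 22], written for norms.

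**DEFINITION 1.** *A group $g$ is* null *for $v$ if $r_g(v)=0$. A set $Y\subseteq E$ is* covered *for $v$ if every pair in $Y$ lies in a null group contained in $Y$.*

Both properties depend only on the numbers $(|v_e|-\lambda_e)_+$ and are preserved when these numbers decrease. Put

$$\gamma(\mathbf\Theta)=\sum_{g:\,\mathbf\Theta_g\ne0}\lambda_g\,\mathbf\Theta_g/\|\mathbf\Theta_g\| .$$

**LEMMA 1.** *A set $Y$ is covered for $v$ if and only if $v_Y\in\sum_{g\subseteq Y}\lambda_g\mathbb B_g$. A matrix $\mathbf\Theta\succ0$ with inverse $\mathbf W$ and off-diagonal support $F$ solves (1) if and only if*

$$\mathrm{diag}(\mathbf W)=\mathrm{diag}(\mathbf S),\qquad(\mathbf W-\mathbf S)_F=\gamma(\mathbf\Theta),\qquad E\setminus F\text{ is covered for }\mathbf S-\mathbf W. \tag{3}$$

*In that case $|\mathbf W_e-\mathbf S_e|\le\sum_{g\ni e}\lambda_g$ for every $e$.*

PROOF. Let $\mathcal D_g=\sum_{h\subseteq g}\lambda_h\mathbb B_h$. For a non-singleton group, this is $\lambda_g\mathbb B_g$ plus the Cartesian product of the sets $\mathcal D_h$ of its children. Adding a ball of radius $\lambda$ to a set changes a distance $d$ from the set into $(d-\lambda)_+$. By induction, $r_g(v)=\mathrm{dist}(v_g,\mathcal D_g)$.

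The maximal groups contained in $Y$ partition $Y$. By (2), all of them are null exactly when $Y$ is covered. This proves the first claim.

The subdifferential of $\sum_g\lambda_g\|\mathbf\Theta_g\|$ is $\gamma(\mathbf\Theta)+\sum_{g\subseteq E\setminus F}\lambda_g\mathbb B_g$. Optimality means that $\mathbf W-\mathbf S$ has zero diagonal and lies in this set, which gives the other claims. □

### 2.2 Screening

Let $P=\{C_1,\dots,C_L\}$ be a partition of the features. Let $X$ be the set of *cut* pairs, whose endpoints lie in different blocks. We call $P$ *valid* if $\widehat{\mathbf\Theta}_X=0$. A screening rule is *safe* if it returns only valid partitions.

Fix a vector $z$ supported on $X$. A *completion* of $z$ is an input $\mathbf S$ with $\mathbf S_X=z$.

**DEFINITION 2.** *For $e\in X$, let $g(e)$ be the smallest group that contains $e$ and is null for $z$, if there is one. When all these groups exist, the set of* critical pairs *is*
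$$Z=\Big(\bigcup_{e\in X}g(e)\Big)\setminus X .$$

**THEOREM 1.** *Exactly one of the following holds.*

*(a) Some $g(e)$ does not exist. Then $P$ is valid for no completion.*

*(b) All $g(e)$ exist and $Z=\emptyset$; equivalently, $X$ is covered for $z$. Then $P$ is valid for every completion.*

*(c) All $g(e)$ exist and $Z\neq\emptyset$. Then $P$ is valid for some positive definite completions and invalid for others. Whenever it is valid, $\widehat{\mathbf\Theta}_Z=0$.*

PROOF. Suppose that $P$ is valid. Let $N\supseteq X$ be the zero set of $\widehat{\mathbf\Theta}$ and let $\mathbf W=\widehat{\mathbf\Theta}^{-1}$. Since $\mathbf W_X=0$, we have $|z_e|\le|\mathbf S_e-\mathbf W_e|$ for all $e$. By (3), $N$ is covered for $z$. Thus every $g(e)$ exists and lies in $N$. This proves (a) and the last sentence of (c).

For (b), let $\mathbf\Theta'$ be the block diagonal part of any $\mathbf\Theta\succ0$. Fischer's inequality gives $\det\mathbf\Theta'\ge\det\mathbf\Theta$. Passing to $\mathbf\Theta'$ therefore lowers the objective by at least
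$$2\langle z,\mathbf\Theta_X\rangle+2\sum_{g\subseteq X}\lambda_g\|\mathbf\Theta_g\| .$$
This is nonnegative because $z\in\sum_{g\subseteq X}\lambda_g\mathbb B_g$. The unique minimizer is therefore block diagonal.

For (c), first take diagonal entries $\tau$ and within-block covariances zero, with $\tau$ large. The set $E$ is covered for $z$, so $\mathbf I/\tau$ satisfies (3) and $P$ is valid.

Next choose $e\in Z$, set $\mathbf S_e>\sum_{g\ni e}\lambda_g$, and enlarge $\tau$ to make $\mathbf S$ strictly diagonally dominant. Let $\mathbf\Theta^0$ be the solution for the input obtained by replacing $z$ with zero. By (b), applied to the partition whose only non-singleton block is $e$, the matrix $\mathbf\Theta^0$ vanishes on $E\setminus\{e\}$. By the last claim of Lemma 1 it is not diagonal, so $\mathbf\Theta^0_e\ne0$.

The two objectives agree on matrices that vanish on $X$. If $P$ were valid for $\mathbf S$, we would have $\widehat{\mathbf\Theta}=\mathbf\Theta^0$, contradicting $\widehat{\mathbf\Theta}_Z=0$. □

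We call $P$ *certified* in case (b). By Theorem 1, this is the weakest sufficient condition that depends only on $\mathbf S_X$. The condition in [22, Theorem 1] further requires all the covering groups to come from a single depth.

### 2.3 Algorithm

Let $h(e)$ be the smallest group that contains $e$ and is null for $\mathbf S$, if there is one.

**Algorithm 1: Finest Certified Partition**

```
Start with singleton blocks and no marked groups.
Queue every pair e for which h(e) does not exist.
while the queue is not empty do
    Remove a pair. If it is cut, merge its two blocks.
    for each pair that has just become uncut do
        Mark every unmarked group g containing it,
        and queue all pairs e with h(e) = g.
return the partition.
```

**THEOREM 2.** *Algorithm 1 returns a certified partition that refines every certified partition. Given the inclusion forest of the groups, it uses $O(p^2)$ operations.*

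PROOF. A partition is certified exactly when, for every cut pair $e$, the group $h(e)$ exists and consists of cut pairs. By induction, every queued pair is uncut in every certified partition, which proves the refinement claim. At termination, a cut pair $e$ has never been queued. So $h(e)$ exists and is unmarked, and it contains no uncut pair. The output is therefore certified.

There are fewer than $2|E|$ groups. One upward pass computes (2), and one downward pass computes all $h(e)$. Each pair is queued at most once and becomes uncut at most once. Ancestors of marked groups are marked, so marking can stop at the first marked ancestor. Each of the at most $p-1$ merges takes $O(p)$ operations to relabel features. □

The gain over [22] can be as large as possible in order of magnitude. Take regions $\{a_i,b_i\}$ for $1\le i\le p/2$, with $p\ge8$. Use weight $1$ at the leaves and $1/2$ between regions, as in the weighting of [22] with $\rho=1$. Let $\mathbf S$ have diagonal $8$, entry $3$ at each $b_ia_{i+1}$, entries $6/5$ between regions $i$ and $i+2$, and zeros elsewhere.

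The surviving entries form a connected graph at both depths, so [22] certifies only the trivial partition. But the groups between regions $i$ and $i+2$ are null, since $\sqrt{4/25}<1/2$. Hence the partition into the pairs $\{b_i,a_{i+1}\}$ and two singletons is certified. The cost $\sum_l|C_l|^3$ falls from $p^3$ to less than $4p$.

## 3. LOWER BOUNDS

An exact rule must also decide case (c). We model it as a finite *algebraic computation tree* with real constants, the operations $+,-,\times,\div,\sqrt{\ }$, and three-way sign tests. Its *cost* is the largest number of multiplications, divisions, square roots and tests on a path. Affine operations are free.

The proof has three steps. A cheap test forces the third derivatives of its decision boundary to have low rank. A certain covariance completion problem has matrix multiplication as its third derivative. Finally, this completion problem appears as a limit of the decision boundary in case (c).

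### 3.1 Cubic Terms of Decision Boundaries

The *cubic term* of a smooth function at a point is the homogeneous degree-three part of its Taylor expansion. Let $\mathcal C_q$ be the closure of the set of sums of $q$ products of three linear forms. It is preserved by scaling and by linear substitutions.

**LEMMA 2.** *(i) Let $\Phi(x,y)$ and $y(x)$ be smooth, with $\nabla_y\Phi(x,y(x))=0$ near $x_0$. Then the cubic term of $\Phi(x,y(x))$ at $x_0$ arises by a linear substitution from the cubic term of $\Phi$ at $(x_0,y(x_0))$.*

*(ii) Suppose a function is computed without branching, using $q$ multiplications, divisions and square roots. If all divisors are nonzero and all radicands are positive at $x_0$, then its cubic term at $x_0$ lies in $\mathcal C_q$.*

PROOF. (i) Replacing $y(x_0+h)$ by its linearization changes it by $O(\|h\|^2)$. By stationarity, this changes $\Phi$ by $O(\|h\|^4)$.

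(ii) Let $y_1,\dots,y_q$ be the results of the counted operations. Each satisfies an equation $Q_i=0$, where $Q_i$ is one of
$$y_i-\alpha_i\beta_i,\qquad y_i\beta_i-\alpha_i,\qquad y_i^2-\alpha_i,$$
and $\alpha_i,\beta_i$ are affine in $x,y_1,\dots,y_{i-1}$. The output is an affine function $\ell(x,y)$.

The Jacobian $\partial Q/\partial y$ is triangular and nonsingular. Hence there are smooth multipliers $\mu(x)$ for which $\Phi=\ell+\sum_i\mu_iQ_i$ is stationary in $(y,\mu)$, and the stationary value is the output. The polynomial $\Phi$ has degree at most three, and its cubic part is a sum of $q$ products of three linear forms. Now apply (i). □

We use Puiseux's theorem with parameters [15] in the following semialgebraic form. Let $U$ be an open ball and let $\psi$ be a bounded semialgebraic map on $U\times(0,1)$. Then there are an open ball $U_1\subseteq U$, an integer $j\ge1$ and $\sigma_0>0$ such that $\psi(x,\sigma^j)$, restricted to $U_1\times(0,\sigma_0)$, extends analytically to $U_1\times(-\sigma_0,\sigma_0)$.

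**LEMMA 3.** *Let $f:U\to\Re^L$ be smooth and semialgebraic on an open ball, and let $R\subset\Re^L$ be nonempty and compact. Suppose a tree of cost $q$ decides whether $t-f(x)\in R$ for all $(x,t)$ with $x\in U$ and $\mathrm{dist}(t-f(x),R)<1$. Then the cubic term of $f_1+\dots+f_L$ at every point of $U$ lies in $\mathcal C_{2q}$.*

PROOF. Precede each square root by a sign test, and replace the root by the constant $0$ when the radicand is zero. The cost is now at most $2q$.

The support function of $R$ is differentiable almost everywhere. So for a dense set of vectors $c$, the function $\langle c,\cdot\rangle$ has a unique maximizer $\xi$ on $R$. Since $\mathcal C_{2q}$ is closed, it suffices to treat $\langle c,f\rangle$ for such $c$, at some point of an arbitrary ball $U_0\subseteq U$.

The inputs $(x,f(x)+\xi)$ follow finitely many paths, and each path is followed for a semialgebraic set of $x$. After shrinking $U_0$, they all follow one accepting path. Let $\Gamma(x,t)$ be the sum of the squares of the quantities that this path tests and finds to be zero. It is computed with at most $2q$ counted operations.

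Near one of these inputs, the divisors, radicands and other tested quantities on the path keep their nonzero signs. We can therefore shrink $U_0$ again and choose a closed ball $J$ so that Lemma 2(ii) applies to $\Gamma$ throughout $U_0\times J$, and so that for all $x\in U_0$:

- $f(x)+\xi$ lies in the interior of $J$, and $\Gamma(x,f(x)+\xi)=0$;
- if $t\in J$ and $\Gamma(x,t)=0$, then $(x,t)$ follows the accepting path, and so $t-f(x)\in R$.

For $0<\epsilon<1$, define
$$V_\epsilon(x)=\max_{t\in J}\big\{\langle c,t\rangle-\Gamma(x,t)/\epsilon\big\}.$$
Let $t_\epsilon(x)$ be the lexicographically least maximizer. Both maps are semialgebraic in $(x,\epsilon)$, and
$$\langle c,f(x)+\xi\rangle\le V_\epsilon(x)\le\langle c,t_\epsilon(x)\rangle .$$
Thus both are bounded and $\Gamma(x,t_\epsilon(x))=O(\epsilon)$. Any limit point $t$ of $t_\epsilon(x)$ as $\epsilon\to0$ satisfies $t-f(x)\in R$ and $\langle c,t-f(x)\rangle\ge\langle c,\xi\rangle$. By uniqueness of $\xi$,
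$$t_\epsilon(x)\to f(x)+\xi,\qquad V_\epsilon(x)\to\langle c,f(x)+\xi\rangle .$$

Apply Puiseux's theorem to $(t_\epsilon,V_\epsilon)$ and fix $x$ in the resulting ball. The cubic terms of $V_\epsilon$ at $x$ converge to that of $\langle c,f\rangle$. For small $\epsilon$, the maximizer $t_\epsilon$ is smooth near $x$ and interior to $J$, hence stationary. By both parts of Lemma 2, the cubic term of $V_\epsilon$ lies in $\mathcal C_{2q}$. So does the limit. □

### 3.2 A Covariance Completion Problem

For $F\subseteq E$, let $\mathcal Q_F$ be the cone of positive definite matrices that vanish on $E\setminus F$. Let $\pi$ extract the diagonal entries and the entries in $F$. Up to scaling of coordinates, $\mathbf\Theta\mapsto\pi(\mathbf\Theta^{-1})$ is the gradient of $\log\det$ on $\mathcal Q_F$, whose Hessian is negative definite. It is therefore an analytic diffeomorphism onto an open set. For $x$ in that set, let $\mathbf W(x)$ be the unique matrix with
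$$\pi(\mathbf W(x))=x,\qquad \mathbf W(x)^{-1}\in\mathcal Q_F .$$
This is Dempster's covariance selection [6].

The *gadget of order $k$* has two vertices $a,b$ and four layers $I_0,\dots,I_3$, each with $k$ numbered vertices. Its edges are:

- all pairs inside a layer, and all pairs between $I_{j-1}$ and $I_j$ for $j=1,2,3$;
- all pairs between $I_0$ and $I_3$, except the $k$ pairs with equal numbers;
- all pairs between $a$ and $I_0$, and between $b$ and $I_3$.

Fix $\beta>0$ with $k\beta^2<1$. Let $x(\mathbf A,\mathbf B,\mathbf D)$ have unit diagonal, the $k\times k$ matrices $\mathbf A,\mathbf B,\mathbf D$ between consecutive layers, $\beta$ on the edges at $a$ and $b$, and zero on all other edges.

**LEMMA 4.** *For small $\eta=\|(\mathbf A,\mathbf B,\mathbf D)\|$, the completion exists and*
$$\mathbf W(x(\mathbf A,\mathbf B,\mathbf D))_{ab}=\beta^2\,\mathrm{tr}(\mathbf{ABD})+O(\eta^4).$$

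PROOF. Let $\mathbf I+\mathbf H$ be the completion on the four layers alone, so $\mathbf H=O(\eta)$. Let $\zeta$ be a centered Gaussian vector with this covariance. Define $\zeta_a$ and $\zeta_b$ by adding independent noises of variance $1-k\beta^2$ to $\beta\sum_{i\in I_0}\zeta_i$ and $\beta\sum_{i\in I_3}\zeta_i$.

Since $\mathbf H_{00}=\mathbf H_{33}=0$, the enlarged vector has the prescribed covariances. Its precision matrix gains terms only on the cliques $\{a\}\cup I_0$ and $\{b\}\cup I_3$. So its covariance is the required completion. The block $\mathbf H_{03}$ is diagonal, and hence $\mathbf W_{ab}=\beta^2\,\mathrm{tr}(\mathbf H_{03})$.

The inverse of $\mathbf I+\mathbf H$ vanishes at each non-edge $e$, so
$$\mathbf H_e=(\mathbf H^2)_e-(\mathbf H^3)_e+O(\eta^4). \tag{4}$$
It follows that $\mathbf H_{02},\mathbf H_{13},\mathbf H_{03}$ are $O(\eta^2)$. Using (4) again gives $\mathbf H_{02}=\mathbf{AB}+O(\eta^3)$ and $\mathbf H_{13}=\mathbf{BD}+O(\eta^3)$. Therefore
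$$(\mathbf H^2)_{03}=\mathbf A\mathbf H_{13}+\mathbf H_{02}\mathbf D=2\mathbf{ABD}+O(\eta^4),\qquad(\mathbf H^3)_{03}=\mathbf{ABD}+O(\eta^4).$$
Summing (4) over the diagonal of $\mathbf H_{03}$ completes the proof. □

### 3.3 The Cost of Exact Screening

In case (c), let $m_l$ be the largest size of a subset of $C_l$ that contains exactly one critical pair, and put
$$k_l=\lfloor(m_l-2)/4\rfloor .$$
Put $k_l=0$ if $C_l$ contains no critical pair.

The *border rank* of a trilinear form is the least $r$ such that the form is a limit of sums of $r$ rank-one trilinear forms. Schönhage's asymptotic sum inequality [16], [4, Chapters 15 and 20] states that $\sum_l\mathrm{tr}(\mathbf A_l\mathbf B_l\mathbf D_l)$, in independent $k_l\times k_l$ matrices, has border rank at least $\sum_lk_l^\omega$.

**THEOREM 3.** *Fix any index tree, weights, partition $P$ and between-block covariances $z$ in case (c) of Theorem 1. Suppose an algebraic computation tree decides whether $P$ is valid for every completion of condition number at most $2$. Then its cost $q$ satisfies*
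$$q\ \ge\ \frac1{12}\sum_{l=1}^Lk_l^{\omega}.$$

PROOF. Below, $l$ ranges over the blocks with $k_l\ge1$, and we may assume there is one. In each such block, place a gadget of order $k_l$ inside a subset attaining $m_l$, with $a_lb_l$ as the critical pair. Let $F$ be the union of the gadgets' edge sets and let $K=\{a_lb_l\}_l$. Then $F$ is disjoint from $X\cup Z$. Write $N=E\setminus F$ as a disjoint union $X\cup K\cup Y$.

*A family of inputs.* Let $x^0$ have unit diagonal and equal $x(0,0,0)$ on every gadget. Choose $\beta$ so small that $\mathbf W(x^0)$ has condition number less than $3/2$. Choose $x^1$ near $x^0$ such that $\mathbf W(x^1)^{-1}$ is nonzero on every pair of $F$. Such points are dense, by the diffeomorphism of Section 3.2.

Near this precision matrix, $\gamma$ is analytic on $\mathcal Q_F$. Give $\gamma$ zero diagonal and consider
$$\pi(\mathbf\Theta^{-1})-\delta\,\gamma(\mathbf\Theta)=x,\qquad\mathbf\Theta\in\mathcal Q_F. \tag{5}$$
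By the implicit function theorem, (5) has an analytic semialgebraic solution $\mathbf\Theta(x,\delta)$ for $(x,\delta)$ near $(x^1,0)$, with support exactly $F$. Call its inverse $\mathbf W(x,\delta)$. Then $\mathbf W(x,0)=\mathbf W(x)$, and $\mathbf W(x,\delta)$ vanishes on $X$.

Fix a small $\delta>0$. For $t\in\Re^K$, define a completion $\mathbf S(x,t)$ by
$$\pi(\mathbf S)=x/\delta,\qquad\mathbf S_X=z,\qquad\mathbf S_K=t,\qquad\mathbf S_Y=\mathbf W(x^1,\delta)_Y/\delta .$$
It is affine in $(x,t)$, so forming it costs nothing. Restrict $x$ to a ball $U$ about $x^1$, of radius at most $\delta$, on which
$$|\mathbf S_e-\mathbf W(x,\delta)_e/\delta|\le\lambda_e\qquad\text{for all }e\in Y. \tag{6}$$

*The decision boundary.* Put
$$f(x)=\mathbf W(x,\delta)_K/\delta,\qquad R=\{\xi\in\Re^K:\ N\text{ is covered for }z+\xi\}.$$
The set $R$ does not depend on $x$ or $\delta$, and it is compact by Lemma 1. It contains $0$, because $g(e)\subseteq X\cup Z\subseteq N$ for every $e\in X$. We claim that
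$$P\text{ is valid for }\mathbf S(x,t)\iff t-f(x)\in R \tag{7}$$
whenever $x\in U$ and $\mathrm{dist}(t-f(x),R)<1$. On this domain $\delta\mathbf S=\mathbf W(x^1)+O(\delta)$. So all these inputs are positive definite with condition number at most $2$, provided $x^1$ is close to $x^0$ and $\delta$ is small.

Let $\mathbf\Theta^*=\delta\,\mathbf\Theta(x,\delta)$. Since $\gamma$ is invariant under positive scaling, (5) shows that $\mathbf\Theta^*$ satisfies the first two conditions of (3). Its residual $\mathbf S-(\mathbf\Theta^*)^{-1}$ equals $z$ on $X$ and $t-f(x)$ on $K$. By (6), the residual on $Y$ has no effect on (2). Hence $\mathbf\Theta^*=\widehat{\mathbf\Theta}$ if and only if $t-f(x)\in R$. This proves the implication from right to left in (7).

Conversely, (6) shows that the residual on $Y$ can be absorbed by the subgradients of the singleton groups. Thus $\mathbf\Theta^*$ is always the unique minimizer of (1) among matrices that vanish on $X\cup K$. If $P$ is valid, then $\widehat{\mathbf\Theta}$ vanishes on $X\cup K$ by Theorem 1(c). So $\widehat{\mathbf\Theta}=\mathbf\Theta^*$, and (7) follows.

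*Passing to the limit.* By (7) and Lemma 3, the cubic term of $x\mapsto\sum_l\mathbf W(x,\delta)_{a_lb_l}$ at $x^1$ lies in $\mathcal C_{2q}$. Let $\delta\to0$ and then $x^1\to x^0$. By analyticity, the cubic term of $\sum_l\mathbf W(x)_{a_lb_l}$ at $x^0$ also lies in $\mathcal C_{2q}$. The completion $\mathbf W(x)$ splits over the gadgets, so Lemma 4 gives
$$\sum_l\mathrm{tr}(\mathbf A_l\mathbf B_l\mathbf D_l)\in\mathcal C_{2q}.$$

In a product of three linear forms, the part that is linear in each of the families $(\mathbf A_l)$, $(\mathbf B_l)$, $(\mathbf D_l)$ is a sum of six rank-one forms. The displayed form therefore has border rank at most $12q$. Schönhage's inequality completes the proof. □

A single between-block covariance is enough to make this bound large. Call a region *penalized* if the pairs inside it form a group.

**COROLLARY 1.** *(i) Suppose the index tree has a penalized region with between $3$ and $p/2$ features. Then for some feature, deciding whether it is isolated in $\widehat{\mathbf\Theta}$ costs at least $\frac1{12}\lfloor p/8\rfloor^\omega$.*

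*(ii) Let $G$ be a penalized region whose children are leaves. Let $P$ have $L\ge2$ blocks, each with at least two and at most half of its features in $G$. Then deciding validity costs at least $\frac1{12}\sum_l\lfloor|C_l|/8\rfloor^\omega$, even if only one between-block covariance is nonzero.*

PROOF. For (i), take a minimal non-singleton group $g$ inside the region. Some feature $v$ belongs to some but not all pairs of $g$. Let $P$ separate $v$ from the other features. For (ii), let $g$ be the set of pairs inside $G$.

In both cases the children of $g$ are singletons, and $g$ contains both cut and uncut pairs. Choose a cut pair $e\in g$, set $z_e=\lambda_e+\lambda_g$, and set the other cut entries to zero. By (2), $g(e)=g$ and $Z=g\setminus X$. A critical pair, together with the features of its block outside the region, contains no other critical pair. Apply Theorem 3. □

For equal blocks of size at least $8$, part (ii) gives $\Omega(p^\omega/L^{\omega-1})$. This is the per-iteration cost $p^3/L^2$ of the screened solver in [22], with $\omega$ in place of $3$.

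### 3.4 Finding a Single Split

Theorem 3 concerns exact decisions. We now show that a very coarse answer can also be hard to obtain, on inputs at inverse-polynomial distance from a tie.

Let $n\ge3$ and $p\ge3n+1$. Consider the tree with an unpenalized root and two regions $G,G'$ of sizes $p-n$ and $n$, whose children are leaves. Let the leaf weights be $1$, and let the other three groups have weights in $[\frac1{2p},\frac12]$. This includes the weighting of [22] with $\rho=1$. Write $g$ for the group of pairs inside $G$, and put $\mu=\lambda_g$.

Let $\mathcal H$ be a tripartite graph with parts $G_1,G_2\subset G$ and $G'$, each of size $n$, in which every vertex of $G'$ has a neighbor. Choose a feature $u\in G$ outside $\mathcal H$. Let $\nu$ be a multiple of $p^{-11}$ within $p^{-11}$ of $\sqrt{(\mu^2-p^{-9})/(|G|-1)}$. Define $\mathbf S^{\mathcal H}$ to have:

- diagonal entries $p^4$;
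- entry $3$ on each edge incident to $G'$, and entry $-1$ on each edge between $G_1$ and $G_2$;
- entry $1+\nu$ on each pair $uj$ with $j\in G\setminus\{u\}$, and zeros elsewhere.

**THEOREM 4.** *For all sufficiently large $p$, the following holds for every symmetric $\mathbf S$ within $p^{-11}$ of $\mathbf S^{\mathcal H}$ entrywise. If $\mathcal H$ has a triangle, only the one-block partition is valid. If $\mathcal H$ has no triangle, all $p-3n$ features outside $\mathcal H$ are isolated in $\widehat{\mathbf\Theta}$.*

PROOF. All implied constants are absolute. Obtain $\mathbf S^0$ from $\mathbf S$ by setting the entries in $g$ to zero. Let $\mathbf\Theta^0$ be its solution, and write $(\mathbf\Theta^0)^{-1}=p^4\mathbf I+\mathbf M$. By Lemma 1, the entries of $\mathbf M$ are at most $5$ in absolute value, and its diagonal entries are at most $p^{-11}$ in absolute value. The Neumann series gives
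$$-p^8\mathbf\Theta^0_e=\mathbf M_e-Q_e,\qquad Q_e=p^{-4}(\mathbf M^2)_e+O(p^{-6})=O(p^{-3}).$$

If $\mathbf\Theta^0_e\ne0$, then (3) gives
$$\mathbf S^0_e-Q_e=-\gamma(\mathbf\Theta^0)_e-p^8\mathbf\Theta^0_e .$$
The two terms on the right have the same sign, and the first has absolute value at least $1$. So $e$ must be an edge incident to $G'$. In particular, $\mathbf\Theta^0_g=0$ and every feature outside $\mathcal H$ is isolated in $\mathbf\Theta^0$. Hence $\mathbf M_{uj}=0$ for $j\neq u$.

On edges incident to $G'$, Lemma 1 gives $\mathbf M_e\ge1$. On all other pairs, $\mathbf M_e=Q_e=O(p^{-3})$. Consequently, for $ij\in g$,
$$\mathbf M_{ij}=p^{-4}T_{ij}+O(p^{-6}),$$
where $T_{ij}$ is the sum of $\mathbf M_{ik}\mathbf M_{kj}$ over the common neighbors $k\in G'$. Thus $T_{ij}=0$ if there is no such neighbor, and $T_{ij}\ge1$ otherwise.

The objectives for $\mathbf S$ and $\mathbf S^0$ agree on matrices that vanish on $g$. So $\widehat{\mathbf\Theta}_g=0$ if and only if $\widehat{\mathbf\Theta}=\mathbf\Theta^0$. By Lemma 1, this holds if and only if
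$$\sum_{e\in g}(|\mathbf S_e-\mathbf M_e|-1)_+^2\le\mu^2. \tag{8}$$
The pairs at $u$ contribute $\mu^2-p^{-9}+O(p^{-10})$ in total. An edge $ij$ between $G_1$ and $G_2$ contributes $(p^{-4}T_{ij}+O(p^{-6}))_+^2$. All other pairs contribute zero.

If there is no triangle, the edges contribute $O(p^{-10})$ in total. Then (8) holds and $\widehat{\mathbf\Theta}=\mathbf\Theta^0$.

If there is a triangle, one edge contributes at least $p^{-8}/2$. Then (8) fails and $\widehat{\mathbf\Theta}_g\ne0$. By (3), a valid partition can now cut a pair $e\in g$ only if $|\mathbf S_e|\le1$. Since $\nu>p^{-11}$, the pairs at $u$ keep $G$ in one block. By Lemma 1, no pair with $|\mathbf S_e|>3/2$ can be cut, so $G'$ lies in the same block. □

**COROLLARY 2.** *Suppose an algorithm for this tree distinguishes, with error probability at most $1/3$, solutions with one block from solutions with at most $3n$ non-isolated features. Let $p$ be sufficiently large.*

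*(i) If it runs in time $T$ on inputs with $O(\log p)$-bit rational entries, then triangles in $n$-vertex graphs can be detected with the same error in word-RAM time $T+O(p^2)$.*

*(ii) If it makes $s$ passes over the lower triangle of $\mathbf S$, row by row with $G$ first, then it uses $\Omega(n^2/s)$ bits of memory.*

PROOF. For (i), attach each isolated vertex of the input graph to another vertex by one edge, doing so one vertex at a time. This creates no triangle. Take three copies of the vertex set, and join vertices in different copies when the originals are adjacent. Apply Theorem 4.

For (ii), use the standard reduction from set disjointness to triangle detection (cf. [1]). Join $G'$ to $G_2$ by a fixed perfect matching. Alice's subset of $[n]^2$ gives the edges between $G_1$ and $G_2$, and Bob's gives those between $G_1$ and $G'$. A triangle exists exactly when the subsets intersect.

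Alice can produce the rows of $G$ and Bob those of $G'$. They simulate the algorithm by exchanging its memory $2s-1$ times. Randomized disjointness on $n^2$ elements requires $\Omega(n^2)$ bits [8]. □

### 3.5 Discussions

**Loss of speedup:** Take $n$ to be a sufficiently large multiple of $\sqrt{p\log p}$. By Corollary 2(ii), a deterministic safe rule with $O(1)$ passes and $O(p\log p)$ bits must return one block on some input whose true blocks satisfy $\sum_l|C_l|^3=O((p\log p)^{3/2})$. Similarly, suppose triangle detection has no $O(n^\alpha)$ algorithm for some $\alpha>2$. Then every $O(p^2)$-time safe rule sometimes returns one block when only $O(p^{2/\alpha})$ features are non-isolated.

**The parameters $k_l$:** They cannot be replaced by the block sizes in Theorem 3 unless $\omega=2$. If every uncut pair is critical, then $P$ is valid exactly when $\widehat{\mathbf\Theta}$ is diagonal, and (3) decides this in $O(p^2)$ operations. For the $\ell_1$ penalty, case (c) never occurs, and Theorem 1 recovers exact thresholding.

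**Scope:** Both lower bounds are worst-case statements, and their hard inputs have variances that are large compared with the weights. Theorem 3 is superquadratic only if $\omega>2$, which is unknown; a recent preprint gives $\omega\le9/4$ [14]. The memory bound needs no such assumption.

## 4. RELATED WORK

Exact block conditions are known for the graphical lasso [12, 20], and for blocks shared by all classes in the joint and fused graphical lasso [5, 21]. Kolar et al. [9] treat non-overlapping groups of features, and Vu [19] explains thresholding through sign symmetries. For node-based and hub penalties, the published necessary conditions and sufficient conditions leave a gap [13, 17]. These works do not bound the cost of an exact test from below.

The closest predecessor of Section 2 is the hybrid thresholding of Tang et al. [18] for the group joint graphical lasso. That model is a two-level TGL in which a region collects the copies of one variable and $\mathbf S$ is block diagonal over classes. In that setting, case (b) is their sufficient condition, and Algorithm 1 follows their merging procedure. Their necessary condition involves the unknown solution. Section 2 adds arbitrary depth, the quadratic operation count, and the exact classification into three cases. Section 3 shows what it costs to close the remaining gap for TGL.

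Deriving algebraic complexity bounds from decision problems goes back to Lickteig [10]. Bürgisser [3] uses a perturbation argument to recover the Taylor coefficients of one hypersurface from a membership test. Lemma 3 is in this tradition. It allows an arbitrary compact set in $L$ dimensions and loses no factor depending on $L$, which is why the costs of the blocks add. Lemma 2(i) is the first case of the classical "$2n+1$ rule" of perturbation theory, and Lemma 2(ii) is a Lagrangian form of the Baur–Strassen argument [2].

## 5. CONCLUSION AND FUTURE WORK

The TGL screening condition can be weakened, at the same quadratic cost, to the best condition that reads only between-block covariances. Beyond that point, validity depends on zeros inside the blocks, and deciding it exactly can cost as much as a matrix multiplication in every block. On a tree with two regions, finding even one valid split is already as hard as triangle detection.

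We have not shown that exact screening can be done in $p^{\omega+o(1)}$ operations, so its true cost may be higher. It also remains open whether Theorem 3 extends to randomized computation trees, and how often case (c) occurs on real data.
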